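# Random vs Clairvoyant Schedules for Heterogeneous Sequential Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential gradient methods for minimizing an average of $M$ smooth convex functions on $\mathbb R^d$. In each round, one component is selected and the iterate takes gradient steps on it. We determine the min-max number of rounds up to universal constants, even when the order, the nonnegative stepsizes, and the number of steps per round are chosen with full knowledge of the objective. It follows that, in the worst case, (i) no schedule improves on SGD and Random Reshuffling in high dimension, (ii) when $d<M$, the benefit of a designed order is exactly to replace $M$ by $d$, and (iii) long steps give no acceleration once there are two components, even if they share a minimizer.

## 1 Introduction

Many training procedures keep a single model and update it on one piece of the objective at a time. The piece may be an example, a client in sequential federated learning, or a task in continual learning. The pieces disagree, so each update also moves the model in a direction that the overall objective does not want. The designer has two ways to control this drift: the order of the pieces and the stepsizes.

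The simplest choice is a random order and a fixed stepsize. Sampling with replacement gives SGD. Drawing a new permutation for each pass gives Random Reshuffling, which is faster once there are enough passes [13].

There are good reasons to hope for more. Orders that balance the gradients can beat random ones [12], and for certain one-dimensional problems the best order converges exponentially fast [16]. A teacher who knows the solution can sometimes select examples that greatly speed up SGD [11]. On a single smooth convex function, occasional long steps accelerate gradient descent without momentum [1].

So how much can a better schedule achieve? Rajput, Lee and Papailiopoulos [16] asked whether random permutations are optimal, and the known lower bounds leave two gaps. First, the best error bound for arbitrary permutations is a factor of $M$ below the rate of Random Reshuffling [2]. Second, the lower bounds for shuffled, cyclic and sequential federated training assume a constant stepsize [2, 7, 10, 15, 16, 17], or a polynomially decaying one [5]. They do not cover warm-up, restarts, line search or long steps. Oracle lower bounds [19] cannot close these gaps, because variance-reduced methods use the same oracle and converge linearly on strongly convex problems [6].

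In this paper we close both gaps. We construct objectives on which *every* sequence of component gradient steps is slow, and the resulting bound is tight in all parameters. Our starting point is the lower bound of Woodworth, Patel and Srebro [18] for heterogeneous Local SGD, which sets a slow coordinate against the drift caused by opposing gradients at the optimum. We connect these two effects, so that drift undoes progress on the slow coordinate. The argument then no longer depends on the stepsizes.

## 2 Setup

For $M\ge2$ and $d\ge3$, we consider
$$\min_{x\in\mathbb R^d}F(x):=\frac1M\sum_{m=1}^MF_m(x),$$
where each $F_m$ is convex and has an $H$-Lipschitz gradient. As in [18], we measure **heterogeneity at a minimizer** $x^*$:
$$\frac1M\sum_{m=1}^M\|\nabla F_m(x^*)\|^2\le\zeta_*^2 .$$
The **convex assumptions** add $\|x^*\|\le B$. The **strongly convex assumptions** add instead that $F(0)-F^*\le\Delta$ and that $F$ is $\lambda$-strongly convex. The components need only be convex. We write $\kappa=H/\lambda$ and $[t]_+=\max\{t,0\}$, and $c,C$ denote positive universal constants.

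**Definition 1 (Sequential run).** A sequential run starts at $0$ and has $R$ rounds. Round $r$ selects an index $m_r$ and takes any finite number of steps
$$x\leftarrow x-\eta\nabla F_{m_r}(x),$$
each with its own stepsize $\eta\ge0$. The output $\hat x$ is any point in the linear span of the iterates.

This includes SGD with any sampling rule, all shuffling schemes, greedy example selection, and sequential federated learning with exact local gradients. It allows every nonnegative scalar stepsize rule, and any averaging or extrapolation of the output.

Let $R^*(\epsilon)$ be the smallest $R$ such that every objective admits an $R$-round run with $F(\hat x)-F^*\le\epsilon$. The run is chosen after the objective, so we call it *clairvoyant*. A lower bound on $R^*$ applies to every realization of any adaptive or randomized schedule.

Our results depend on the heterogeneity through
$$\chi=\frac{\zeta_*^2}{H\epsilon}\qquad\text{and}\qquad\Psi=1+\sqrt{\chi\cdot\min\{\chi,M,d\}} .$$

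## 3 SGD, Random Reshuffling and balanced orders

We begin with three baselines, each taking one step per round. The first two are SGD and Random Reshuffling. The third follows a *balanced order*, in which the partial sums of the vectors $\nabla F_m(x^*)$ stay small. Only the third uses knowledge of $x^*$.

**Theorem 1.** *Let $\epsilon\le HB^2$ in the convex case and $\epsilon\le\Delta/2$ in the strongly convex case. There is a randomized sequential run that outputs one of its iterates, satisfies $\mathbb EF(\hat x)-F^*\le\epsilon$, and has*
$$R\le C\,\frac{HB^2}{\epsilon}\,\Psi\qquad\text{and}\qquad R\le C\,\kappa\Big(\log\frac\Delta\epsilon+\Psi\Big)$$
*in the two cases, respectively. It has one stage in the convex case and $\lceil\log_2(\Delta/\epsilon)\rceil$ stages in the strongly convex case. Each stage is one of the three baselines. If $d\ge\min\{M,\chi\}$, each stage is SGD or Random Reshuffling with a constant stepsize.*

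The rates of SGD and Random Reshuffling are known [13, 18], and gradient balancing is the idea behind GraB [12]. Appendix A gives one short proof for all three.

## 4 Arbitrary orders and stepsizes

Table 1 compares Theorem 1 with earlier lower bounds. Safran and Shamir [17] proved the first lower bounds for Random Reshuffling. Rajput, Gupta and Papailiopoulos [15] obtained the tight dependence on $M$, and Cha, Lee and Yun [2] obtained the dependence on $\kappa$ and allowed averaged outputs. For arbitrary permutations, the strongest bound we know of is also in [2].

| Result | Order | Stepsizes | Rounds |
|---|---|---|---|
| Random Reshuffling ([13], Theorem 1) | random permutations | stagewise constant | $O(\kappa\sqrt{M\chi})$ |
| Balanced order (Theorem 1) | designed | designed | $O(\kappa\sqrt{d\chi})$ |
| Lower bound [2] | random permutations | constant | $\Omega(\kappa\sqrt{M\chi})$ |
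| Lower bound [16], fixed $\kappa$ | any permutations | constant | $\Omega(\sqrt{\chi/M})$ |
| Lower bound [2] | any permutations | constant | $\Omega(\kappa\sqrt\chi)$ |
| **Lower bound (Theorem 2)** | **any** | **any nonnegative** | $\Omega(\kappa\sqrt{\min\{M,d\}\,\chi})$ |

*Table 1: Leading terms as $\epsilon\to0$ under the strongly convex assumptions. The earlier lower bounds allow one step per round. Their gradient bounds also hold away from $x^*$, and we write them as $\zeta_*$ for comparison.*

Could a clever schedule beat these rates? Our main result shows that it cannot.

**Theorem 2.** *Let $\epsilon\le cHB^2$ in the convex case, and let $\kappa\ge C$ and $\epsilon\le c\Delta$ in the strongly convex case. For every $M\ge2$, $d\ge3$ and $\zeta_*\ge0$, there is an objective on which every sequential run with $F(\hat x)-F^*\le\epsilon$ has*
$$R\ge c\,\frac{HB^2}{\epsilon}\,\Psi\qquad\text{and}\qquad R\ge c\,\kappa\Big(\log\frac\Delta\epsilon+\Psi\Big)$$
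*in the two cases, respectively. In the strongly convex case with $\chi<64$, and only there, we require $\hat x$ to be one of the iterates.*

The proof is in Appendix B. The construction of [18] contains a slow quadratic, opposing linear terms that make the machines drift, and a one-sided quadratic that turns fluctuations into bias. These occupy separate coordinates, and the proof shows that any single stepsize is too small for one coordinate or too large for another. Recent Local SGD lower bounds also separate the effects by coordinate [14]. Such a case analysis does not apply to a schedule that uses large steps first and small steps later.

We use the same ingredients, but make the one-sided quadratic act on the slow coordinate $w$. Progress requires lowering $w$. Every step on component $i$ also moves a fast variable $u$ toward the $i$th vertex of a simplex. When $u$ leaves a narrow cone around the $w$-axis, the one-sided quadratic pushes $w$ back up. A long step therefore loses its gain on the way back. To stay in the cone, the run must keep alternating among the vertices.

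We make this precise with one potential function per component. Below a fixed level, no step on component $i$ can decrease the $i$th potential, whatever its length. The potentials are uniformly close to each other, so progress occurs only when the component changes, and only by a small amount.

Our hard instances bound the heterogeneity only at $x^*$. In high dimension and for small $\epsilon$, this matters only for extremely long steps. For stepsizes up to $1/(40\lambda)$, the bound $\Omega(\kappa\sqrt{M\chi})$ holds with components that differ by linear terms alone (Appendix B.5).

## 5 Random orders are optimal in high dimension

Theorems 1 and 2 match, which gives the following.

**Corollary 1.** *Under the conditions of Theorem 2, including its convention on the output,*
$$R^*(\epsilon)=\Theta\Big(\frac{HB^2}{\epsilon}\Psi\Big)\qquad\text{and}\qquad R^*(\epsilon)=\Theta\Big(\kappa\log\frac\Delta\epsilon+\kappa\Psi\Big).$$
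*When $d\ge\min\{M,\chi\}$, SGD and Random Reshuffling attain these bounds.*

In terms of error, the optimal rate in the convex case is
$$\frac{HB^2}{R}+\min\left\{\frac{\zeta_*B}{\sqrt R},\ \frac{\big(\min\{M,d\}\,H\zeta_*^2B^4\big)^{1/3}}{R^{2/3}}\right\},$$
whenever this is below $cHB^2$.

The first term remains when $M=2$ and $\zeta_*=0$. On one function, $R$ suitably chosen gradient steps reach error $O(HB^2/R^{1.27})$ [1]. With two components that share a minimizer, no schedule improves on $HB^2/R$.

The term $\zeta_*B/\sqrt R$ is usually attributed to sampling noise. When $M$ and $d$ are large, it persists even if a teacher who knows $x^*$ picks every example and every stepsize.

The last term shows that balancing methods such as GraB must depend on the dimension. As $\epsilon\to0$, the best order saves a factor of $\Theta(\sqrt{M/d})$ in rounds when $d<M$, and only a constant factor otherwise.

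## 6 A prescribed cyclic order

Sometimes the components arrive in a fixed cycle $1,\dots,M,1,\dots$, and only the steps can be chosen. Since our lower bound counts changes of component, it also settles this case.

**Corollary 2.** *Under the conditions of Theorem 2, the min-max number of passes through a prescribed cycle, with clairvoyant stepsizes and any number of steps per round, is*
$$\Theta\Big(\frac{HB^2}{\epsilon}\big(1+\sqrt\chi\big)\Big)\qquad\text{and}\qquad\Theta\Big(\kappa\log\frac\Delta\epsilon+\kappa\sqrt\chi\Big)$$
*in the convex and strongly convex cases, respectively.*

The proof is in Appendix C.

## 7 Discussion

The known lower bounds for shuffling could have been artifacts of a constant stepsize or a poorly chosen order. We have shown that the same rates govern all sequences of component gradient steps, with $M$ replaced by $\min\{M,d\}$. To improve on them in the worst case, a method must change the update itself, as variance reduction does by storing gradient information.

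Our results do not cover momentum, preconditioning, proximal steps or negative stepsizes, and we have not optimized the constants. In the strongly convex case with $\chi<64$, we do not know whether a clairvoyant combination of iterates can beat the best iterate. It also remains open whether the bound for $d<M$ can be attained, up to constants, without knowing the gradients at $x^*$.

## A Proof of Theorem 1

We adapt the Bregman-divergence argument of [13], applying it to blocks whose length is tied to the stepsize, as in [8].

**Lemma 1.** *Let $h_1,\dots,h_L$ be random convex functions with $H$-Lipschitz gradients. Suppose that $\mathbb E\sum_jh_j=\tau F$ for some $\tau\ge L/2$, and that*
$$\mathbb E\Big\|\sum_{l\le j}\nabla h_l(x^*)\Big\|^2\le S^2\qquad\text{for all }j\le L .$$
*A block takes one step on each of $h_1,\dots,h_L$, with stepsize $\gamma=1/(4LH)$. If $y_0,y_1,\dots$ are the starting points of consecutive independent blocks, then*
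$$\frac1J\sum_{t<J}\mathbb EF(y_t)-F^*\le\frac{4H\,\mathbb E\|y_0-x^*\|^2}{J}+\frac{5S^2}{8HL^2}.$$

*Proof.* Fix the starting point $x^0=y$ of a block, and let $x^j=x^{j-1}-\gamma\nabla h_j(x^{j-1})$. Define
$$D_j(p)=h_j(p)-h_j(x^{j-1})-\langle\nabla h_j(x^{j-1}),p-x^{j-1}\rangle,\qquad\mathcal D=\sum_jD_j(x^*).$$
Co-coercivity gives $\|\nabla h_j(x^{j-1})-\nabla h_j(x^*)\|^2\le2HD_j(x^*)$. Hence, for every $j\le L$,
$$\mathbb E\|x^j-y\|^2\le4\gamma^2LH\,\mathbb E\mathcal D+2\gamma^2S^2=\gamma\,\mathbb E\mathcal D+2\gamma^2S^2.\tag{1}$$
We also have
$$\langle\nabla h_j(x^{j-1}),y-x^*\rangle=h_j(y)-h_j(x^*)+D_j(x^*)-D_j(y)$$
and $D_j(y)\le\frac H2\|x^{j-1}-y\|^2$. Expanding the square,
$$\|x^L-x^*\|^2\le\|y-x^*\|^2-2\gamma\sum_j\big(h_j(y)-h_j(x^*)\big)-2\gamma\mathcal D+\gamma H\sum_j\|x^{j-1}-y\|^2+\|x^L-y\|^2 .$$
By (1), the last two terms have expectation at most $\frac54(\gamma\mathbb E\mathcal D+2\gamma^2S^2)$. Since $\mathcal D\ge0$,
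$$\mathbb E\|x^L-x^*\|^2\le\|y-x^*\|^2-\gamma L\,(F(y)-F^*)+\tfrac52\gamma^2S^2 .$$
Summing over the blocks proves the lemma. ∎

For the balanced order we use a theorem of Kulkarni, Reis and Rothvoss [9]. For any vectors $g_1,\dots,g_N\in\mathbb R^d$ of norm at most one, there are random signs $\xi_l$ such that every prefix sum $\sum_{l\le j}\xi_lg_l$ is $10$-subgaussian. In particular, its expected squared norm is at most $Cd$. We convert signs into an order by Chobanyan's rearrangement [3].

**Lemma 2.** *Vectors $g_1,\dots,g_N\in\mathbb R^d$ of norm at most one that sum to zero can be ordered so that their prefix sums $P_j$ satisfy $\frac1N\sum_j\|P_j\|^2\le Cd$.*

*Proof.* Take an order minimizing $V=(\sum_j\|P_j\|^2)^{1/2}$. By [9], there are signs whose signed prefix sums $T_j$ satisfy $\sum_j\|T_j\|^2\le CNd$.

List the positively signed vectors in order, followed by the negatively signed ones in reverse order. If $\xi_j=1$, the new prefix ending at $g_j$ has sum $(P_j+T_j)/2$. If $\xi_j=-1$, the new prefix ending just before $g_j$ has sum $-(P_j-T_j)/2$. These account for all nonzero prefix sums. Minimality and the triangle inequality give $V\le\frac12(V+\sqrt{CNd})$. ∎

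*Proof of Theorem 1.* We first construct blocks with $L=O(\Psi)$ and
$$S^2\le L^2H\epsilon/2.\tag{2}$$

**SGD, when $\min\{\chi,M,d\}=\chi$.** Independent uniform components give $\tau=L$ and $S^2=L\zeta_*^2$. Take $L=\max\{1,\lceil2\chi\rceil\}$.

**Random Reshuffling, when the minimum is $M$.** Let a block consist of $\lceil\sqrt{2\chi/M}\rceil$ independent uniform permutations, so $\tau=L$. Complete passes contribute zero to the gradient sum at $x^*$. A partial pass of length $j$ has second moment at most $\frac{j(M-j)}{M-1}\zeta_*^2$. We may therefore take $S^2=M\zeta_*^2$.

**Balanced order, when the minimum is $d$.** Split $F_m$ into $k_m=\max\{1,\lceil\|\nabla F_m(x^*)\|/\zeta_*\rceil\}$ copies of $F_m/k_m$. A step on a copy is a step on $F_m$ with stepsize $\gamma/k_m$. There are $N\le2M$ copies, and their gradients at $x^*$ have norm at most $\zeta_*$.

Arrange the copies in a cycle using Lemma 2. A block consists of $L$ consecutive copies from a uniformly random starting position, so $\tau=LM/N\ge L/2$. Each partial sum in a block is the difference of two prefix sums with uniformly distributed indices. We may therefore take $S^2=4Cd\zeta_*^2$ and $L=\lceil\sqrt{8Cd\chi}\rceil$.

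**Convex case.** Let $J=\lceil8HB^2/\epsilon\rceil$, and stop after a uniformly random number of blocks in $\{0,\dots,J-1\}$. By Lemma 1 and (2), the expected error is at most $\epsilon$.

**Strongly convex case.** Run this procedure with targets $\epsilon_k=2^k\epsilon$, for $k=\lceil\log_2(\Delta/\epsilon)\rceil-1,\dots,0$. Stage $k$ starts with expected error at most $2\epsilon_k$, so $\mathbb E\|y_0-x^*\|^2\le4\epsilon_k/\lambda$. Thus $J=\lceil32\kappa\rceil$ suffices. The block length in stage $k$ is $O(1+2^{-k/2}\Psi)$, and summing over $k$ gives the claim. ∎

## B Proof of Theorem 2

We work with normalized functions and rescale them in B.4.

### B.1 The construction

Fix $0<a\le1/100$, $b=100a$ and $s\ge0$. Let $v_1,\dots,v_n$ be vectors in a Euclidean space $U$ with $\sum_iv_i=0$ and $\|v_i\|^2=\nu\in[\frac12,1]$. For $x=(u,w,z)\in U\times\mathbb R\times\mathbb R$, define the convex sets
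$$\mathcal C=\{\|u\|\le bw\},\qquad D=\mathcal C\cap\{w+z\ge1\},$$
and the functions
$$f_i(x)=\tfrac12\|u-awv_i\|^2-s\langle v_i,u\rangle+\tfrac{\nu a^2}{2}z^2+\tfrac12\operatorname{dist}^2(x,D).\tag{3}$$
Each $f_i$ is convex and has a $4$-Lipschitz gradient. Their average is
$$f(x)=\tfrac12\|u\|^2+\tfrac{\nu a^2}{2}(w^2+z^2)+\tfrac12\operatorname{dist}^2(x,D).$$
Runs start at $x_0=(0,w_0,0)$, where $w_0\ge4$. As in a zero-chain argument, we will show that the coordinate $z$ stays at zero.

**Lemma 3.** *The function $f$ is $(a^2/2)$-strongly convex, and $f(x_0)-f^*\le a^2w_0^2/2$. Its minimizer satisfies $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le s+a$. Every point with $z=0$ has $f(x)-f^*\ge a^2/10$.*

*Proof.* The first two claims follow from the formula for $f$ and from $x_0\in D$. Next,
$$\tfrac{\nu a^2}2\|x^*\|^2\le f^*\le f(0,\tfrac12,\tfrac12)=\tfrac{\nu a^2}4 .$$
Since $f$ is even in $u$, we have $u^*=0$. Therefore
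$$\nabla f_i(x^*)=\nabla f_i(x^*)-\nabla f(x^*)=\big(-(s+aw^*)v_i,\,0,\,0\big).$$
Finally, if $z=0$, then
$$f(x)\ge\frac{\nu a^2}2w^2+\frac14[1-w]_+^2\ge\frac{\nu a^2}{2(1+2\nu a^2)}\ge0.49\,\nu a^2 .$$
Subtracting $\nu a^2/4$ and using $\nu\ge\frac12$ completes the proof. ∎

The iterates will be confined to
$$\mathcal W=\{x:\ z=0,\ w+2a\|u\|\ge2\}.$$
Write $\hat u=u/\|u\|$, with $\hat u=0$ when $u=0$, and let $\beta=[\|u\|-bw]_+/(1+b^2)$.

**Lemma 4.** *On $\mathcal W$, both $\frac12\operatorname{dist}^2(\cdot,D)$ and $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ have gradient $\beta(\hat u,-b,0)$, and $\beta\le\|u\|$. If also $\|u\|\ge2bw$, then $\beta\ge\|u\|/4$ and $a|w|\le\|u\|/2$.*

*Proof.* On $\mathcal W$ we have $w+b\|u\|\ge2$. Hence $\beta\le\|u\|$, and the projection of $x$ onto $\mathcal C$ is $(u-\beta\hat u,\,w+b\beta,\,0)$. Since
$$w+b\beta\ge\frac{w+b\|u\|}{1+b^2}\ge1,$$
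this point lies in $D$, so it is also the projection onto $D$. Each gradient equals $x$ minus this projection.

If $\|u\|\ge2bw$, then $\beta\ge\|u\|/4$ because $b\le1$. For $w\ge0$ we have $aw\le\|u\|/200$. For $w<0$, membership in $\mathcal W$ gives $|w|\le2a\|u\|$. ∎

### B.2 The heterogeneity term

Let $n\ge2$, and take
$$U=\Big\{u\in\mathbb R^n:\sum_ju_j=0\Big\},\qquad v_i=e_i-\tfrac1n\mathbf 1 .$$
Then $\nu=1-1/n$, and $\langle v_i,u\rangle=u_i$ for $u\in U$. Vector families whose partial sums are large in every order are classical in the Steinitz problem [4]. Here we must also handle arbitrary weights and repetitions.

Set
$$\rho=10b=1000a,\qquad\theta=\frac{4\rho}{\sqrt n},\qquad A=\frac{16a\rho}{s},$$
and assume $s\ge32\sqrt n\,\rho$. With $\operatorname{clip}(t)=\max\{-\theta,\min\{t,\theta\}\}$, define
$$N_i(u)=[\|u\|-\rho]_+-\sum_{j\ne i}\operatorname{clip}(u_j).$$

**Lemma 5.** *For all $i,j$, all $u\in U$ and all $\ell\ge0$:*

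1. *$AN_i$ is $a$-Lipschitz, $N_i(0)=0$, and $AN_i(u)\ge-0.2$.*
2. *$|N_i(u)-N_j(u)|\le2\theta$.*
3. *$N_i(u+\ell v_i)\ge N_i(u)-\ell$.*
4. *If $\|u\|\le\rho$, then $N_i(u+\ell v_i)\ge N_i(u)+\ell/4$.*

*Proof.* The Lipschitz constant of $N_i$ is at most $1+\sqrt n\le2\sqrt n$, and $2\sqrt nA\le a$. Also $AN_i\ge-An\theta\ge-2a\rho\ge-0.2$. This proves (1). Claim (2) follows from $N_i-N_j=\operatorname{clip}(u_i)-\operatorname{clip}(u_j)$.

Adding $\ell v_i$ lowers every coordinate $j\ne i$ by $\ell/n$, so it cannot decrease $-\sum_{j\ne i}\operatorname{clip}(u_j)$. It changes $\|u\|$ by at most $\ell$. This proves (3).

For (4), at most $n/4$ coordinates have $|u_j|>\theta/2$. So at least $3n/4-1\ge n/4$ coordinates $j\ne i$ have $|u_j|\le\theta/2$. Each contributes an increase of at least $\min\{\ell/n,\theta/2\}$, for a total of at least
$$\tfrac14\min\{\ell,2\sqrt n\rho\}\ge\tfrac14\min\{\ell,2\sqrt2\rho\}.$$
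The term $[\|u\|-\rho]_+$ starts at zero and ends at no less than $[\ell-2\sqrt2\rho]_+/\sqrt2$. The two increases sum to at least $\ell/4$. ∎

The potential of component $i$ is
$$Q_i(x)=w+AN_i(u)+a[\|u\|-s]_+ .$$

**Lemma 6.** *Suppose $z=0$ and $Q_i(x)\ge2$. For every $\eta\ge0$, the point $x'=x-\eta\nabla f_i(x)$ satisfies $z'=0$ and $Q_i(x')\ge\min\{Q_i(x),4\}$.*

*Proof.* Lemma 5(1) gives $Q_i(x)\le w+2a\|u\|$, so $x\in\mathcal W$. By Lemma 4, $z'=0$ and
$$u'=u+\eta(sv_i-r),\qquad w'=w+\eta\dot w,$$
where
$$r=u-awv_i+\beta\hat u,\qquad\dot w=-ay+b\beta,\qquad y=\nu aw-u_i .$$
Consequently,
$$\|r\|\le2\|u\|+a|w|,\qquad\dot w-a\|r\|\ge b\beta-3a\|u\|-2a^2|w|.\tag{4}$$
Since $AN_i$ is $a$-Lipschitz,
$$w'+AN_i(u')\ge w+AN_i(u+\eta sv_i)+\eta(\dot w-a\|r\|).\tag{5}$$
We consider three cases, which cover $\mathcal W$.

**Case 1: $w\le5$ and $\|u\|\le\rho$.** Here $w\ge2-2a\rho>0$. The last term of $Q_i$ is zero at $x$, so it cannot decrease. By (4), (5) and Lemma 5(4),
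$$Q_i(x')-Q_i(x)\ge\eta\Big(\frac{As}4-3a\rho-10a^2\Big)=\eta\,(a\rho-10a^2)\ge0 .$$

**Case 2: $\|u\|>2b\max\{w,5\}$.** Lemma 4 and (4) give
$$\|r\|\le3\|u\|,\qquad\dot w-a\|r\|\ge(25-3-1)\,a\|u\|=21a\|u\| .$$
By Lemma 5(3), replacing $u$ by $u+\eta sv_i$ lowers $AN_i$ by at most $\eta As=16\eta a\rho\le16\eta a\|u\|$.

The last term of $Q_i$ can decrease only if $\|u\|>s$. In that case it decreases by at most $\eta a(s+\|r\|)\le4\eta a\|u\|$. Hence
$$Q_i(x')-Q_i(x)\ge(21-16-4)\,\eta a\|u\|\ge0 .$$

**Case 3: $w>5$ and $\|u\|\le2bw$.** Let
$$\mu=\frac{a[y]_+}{[y]_++\nu s}\in[0,a].$$
Along the step, the linear function $w+\mu u_i$ changes at rate
$$-ay+b\beta+\mu(y+\nu s-\beta\hat u_i)\ge-ay+\mu(y+\nu s)\ge0 .$$
Therefore $w'+\mu u_i'\ge w+\mu u_i\ge w-200a^2w$. Since $y\le201aw$, we also have $\mu s\le2a[y]_+\le402a^2w$. Using $a[\|u'\|-s]_+\ge\mu(u_i'-s)$ and Lemma 5(1),
$$Q_i(x')\ge w'+\mu u_i'-\mu s-0.2\ge(1-602a^2)\,w-0.2\ge4 .$$
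This completes the proof. ∎

**Lemma 7.** *Let $w_0=4$. Every run on $f_1,\dots,f_n$ with*
$$R\le\frac{s\sqrt n}{64\cdot10^6\,a^3}$$
*rounds has $z=0$ at every iterate.*

*Proof.* Initially $Q_i(x_0)=4$ for every $i$. By Lemma 5(2), any two potentials differ by at most
$$\delta=2A\theta=\frac{128\cdot10^6\,a^3}{s\sqrt n},$$
and $R\delta\le2$. By induction using Lemma 6, the potential of the component used in round $r$ is at least $4-(r-1)\delta\ge2$ throughout that round, and $z$ remains zero. ∎

### B.3 The optimization term

Now take $U=\mathbb R$ and two components $f_+,f_-$. The next lemma extends the familiar zigzag between two nearly parallel lines to steps of any length.

**Lemma 8.** *Suppose that at every point of $\mathcal W$,*
$$-\nabla f_\pm(x)=y_\pm\,(\pm1,-a,0)+\beta\,(-\hat u,b,0)\qquad\text{with}\quad|y_\pm|\le|u|+a|w|.\tag{6}$$
*Then every run with $R\le\log(w_0/2)/(800a^2)$ rounds stays in $\mathcal W$.*

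*Proof.* Let $\delta=4ab=400a^2$, and define
$$P_\pm(x)=\max\{w\pm au,\ (1-\delta)(w\mp au)\}.$$
If $z=0$ and $P_\pm(x)\ge2$, then $x\in\mathcal W$. We claim that a step on $f_\pm$ from such a point cannot decrease $P_\pm$. By symmetry, consider $f_+$. It suffices to show that a linear function attaining the maximum at $x$ is nondecreasing along the step.

The function $w+au$ changes at rate $\beta(b-a\hat u)\ge0$. If the other function is strictly larger, then $\delta w<-(2-\delta)au\le2a|u|$, so $|u|\ge2bw$. By Lemma 4, $w-au$ then changes at rate
$$-2ay_++\beta(b+a\hat u)\ge-4a|u|+\tfrac{99}4a|u|\ge0 .$$
This proves the claim.

When the component changes, $P_\mp\ge(1-\delta)(w+a|u|)\ge(1-\delta)P_\pm$. By induction, the potential in use stays at least $w_0(1-\delta)^R\ge w_0e^{-2\delta R}\ge2$. ∎

We apply Lemma 8 to three pairs of functions.

**Pair (a).** Take (3) with $v_\pm=\pm1$ and $s=0$. Then (6) holds with $y_\pm=aw\mp u$, and Lemma 3 applies.

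**Pair (b).** Modify pair (a) by replacing $D$ with $\mathcal C$. Condition (6), the smoothness, the strong convexity and the bound on $f(x_0)-f^*$ are unchanged. Both components are now minimized at $0$. On $\mathcal W$, either $w\ge1$ or $|u|\ge1/(2a)$, so $f(x)-f^*\ge a^2/2$.

**Pair (c).** For $p\in\mathbb R^2$, define
$$\phi(p)=\max_{\alpha_1,\alpha_2\ge0}\Big\{\alpha_1p_1+\alpha_2p_2-\tfrac12\big(\alpha_1^2+\alpha_1\alpha_2+\alpha_2^2\big)\Big\}.$$
This is the conjugate of a $\frac12$-strongly convex function, so it is convex with a $2$-Lipschitz gradient. It satisfies $\phi(0)=0$ and $\phi(p)\ge\frac12[p_2]_+^2$. The optimality conditions give $\nabla\phi(p)=([p_1]_+,0)$ whenever $p_2\le\frac12[p_1]_+$. Let
$$f_\pm(x)=\phi\Big(aw\mp u,\ \frac{a(1-z)\mp u}{4}\Big)+\tfrac12\operatorname{dist}^2(x,\mathcal C).$$
These functions are convex and nonnegative. Their gradients have Lipschitz constant at most $\frac{17}8(1+a^2)+1\le4$. Both vanish at $(0,0,1)$, which is therefore a common minimizer. If $z=0$, one of the two has $p_2\ge a/4$, so their average is at least $a^2/64$.

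To verify (6), let $x\in\mathcal W$ and put $t=\mp u$. If $t\le-a$, then $p_2\le0$. If $t>-a$, then $w\ge2-2a|t|$ gives
$$2p_1-4p_2=t+2aw-a\ge t+3a-4a^2|t|\ge0 .$$
In both cases $p_2\le\frac12[p_1]_+$, so (6) holds with $y_\pm=[aw\mp u]_+$.

### B.4 Combination

*Proof of Theorem 2.* Given $n\le M$ normalized components, assign the function
$$x\mapsto\frac{H\sigma^2}4f_i\Big(x_0+\frac x\sigma\Big)$$
to $\lfloor M/n\rfloor$ indices for each $i$, and assign zero to the remaining indices. At least half of the indices receive a nonzero function. In the strongly convex case, add $\frac\lambda2\|\cdot\|^2$ on any unused coordinates to every component. Those coordinates stay at zero.

All components have $H$-Lipschitz gradients. A sequential run on them corresponds to a run on the $f_i$ from $x_0$ with no more rounds.

We choose $\sigma$ and $a$ so that $H\sigma^2a^2=1024\epsilon$. A normalized error of at least $a^2/64$ then gives an actual error of at least $2\epsilon$. A normalized gradient norm $g$ becomes $8\sqrt{H\epsilon}\,g/a$. The remaining freedom is fixed as follows.

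- In the convex case, take $\sigma=B/5$ and $w_0=4$. The normalized minimizer is within distance $5$ of $x_0$, so $\|x^*\|\le B$. Here $a^{-2}=HB^2/(25600\,\epsilon)$.
- In the strongly convex case, take $a^{-2}=\kappa/16$. Then $F$ is strongly convex with parameter at least $Ha^2/16=\lambda$, and $F(0)-F^*\le128\,\epsilon w_0^2$.

The hypotheses of the theorem ensure $a\le1/100$, and $\Delta\ge2048\epsilon$ in the strongly convex case. If every iterate has $z=0$, then so does every point in their span.

**Heterogeneity term.** Let $\chi_0=512000^2$, and suppose $\chi\ge2\chi_0$. Use the instance of B.2 with $w_0=4$ and
$$s=\frac{a\sqrt\chi}{16},\qquad n=\min\{M,\ d-1,\ \lfloor\chi/\chi_0\rfloor\}\ge2 .$$
It has dimension $n+1\le d$ and satisfies $s\ge32\sqrt n\rho$. By Lemma 3, the normalized gradients at the optimum have norm at most $2s$, which rescales to $\zeta_*$. By Lemmas 3 and 7, error at most $\epsilon$ requires
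$$R\ge c\,a^{-2}\sqrt{n\chi}.\tag{7}$$
Since $n\ge\min\{\chi,M,d\}/(2\chi_0)$, this is $\Omega(a^{-2}\Psi)$.

**Optimization term, convex case.** Pair (c) has zero heterogeneity at its optimum. By Lemma 8, error at most $\epsilon$ requires $R\ge c\,a^{-2}$. This covers $\chi<2\chi_0$, where $\Psi=O(1)$.

**Optimization term, strongly convex case.** Take $w_0=\sqrt{\Delta/(128\epsilon)}\ge4$. If $\chi\ge64$, use pair (a), whose rescaled gradients at the optimum have norm at most $8\sqrt{H\epsilon}\le\zeta_*$. If $\chi<64$, use pair (b), recalling that the output is then an iterate. In both cases Lemma 8 shows that error at most $\epsilon$ requires
$$R\ge\frac{\log(w_0/2)}{800a^2}\ge c\,\kappa\log\frac\Delta\epsilon .$$
This also dominates $c\,\kappa\Psi$ when $\chi<2\chi_0$.

In each case, choosing the instance with the larger lower bound completes the proof. ∎

### B.5 Components that differ by linear terms

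Consider the strongly convex case with $d>M$ and $\chi\ge\chi_0M$, so that $n=M$. Suppose all stepsizes are at most $1/(40\lambda)$, which corresponds to $\eta\le1/(10a^2)$ in normalized units. Replace (3) by
$$f_i(x)=f(x)-su_i .$$
Lemma 3 still holds. In Lemma 6 we now have $r=u+\beta\hat u$ and $\dot w=-\nu a^2w+b\beta$. These satisfy (4), so Cases 1 and 2 are unchanged. In Case 3, $w'\ge0.9w>4.5$, so $Q_i(x')\ge4$ by Lemma 5(1). Thus (7) holds and gives $R\ge c\,\kappa\sqrt{M\chi}$.

## C Proof of Corollary 2

For the upper bound, let a block consist of $\max\{1,\lceil\sqrt{2\chi}\rceil\}$ complete passes. Every partial gradient sum at $x^*$ has norm at most $\sum_m\|\nabla F_m(x^*)\|\le M\zeta_*$. Hence (2) holds, and the proof of Theorem 1 gives the stated number of passes.

For the lower bound, use the instances of B.4 with $n=2$, and place the copies of each function consecutively in the cycle. A run of $E$ passes is then a run of at most $2E$ rounds on the two normalized components. When $\chi\ge2\chi_0$, the bound (7) gives $E\ge c\,a^{-2}\sqrt\chi$. The optimization terms follow from Lemma 8 as before. ∎
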